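# A Sharp Tolerance Threshold for a Proximal Interior Point Algorithm on Nondegenerate Semialgebraic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal interior point algorithm (PIPA) of Chouzenoux, Corbineau and Pesquet minimizes $f+g$ under convex constraints by solving barrier subproblems with parameters $\mu_j$ up to tolerances $\epsilon_j=o(\mu_j)$. We determine which tolerances allow convergence of its iterates to extend beyond convexity. In our setting $f$ is finite, convex and semialgebraic, $g$ is any polynomial, and convex polynomial constraints define a bounded, strictly feasible set. The barrier parameter decreases geometrically, the metrics are uniformly bounded, and the inner loop has one extra exit test, which has no effect when $f=0$. For problems whose solutions have unique, strictly complementary multipliers, convergence of every minimizing run is guaranteed if and only if $\ln\epsilon_j/\ln\mu_j\to1$. For any other tolerance sequence, we construct such a problem in $\mathbb R^3$ on which no starting point and no choice of metrics within the given bounds yields convergence to a solution. Two further examples show that neither condition on the multipliers can be dropped.

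**Keywords** Interior point methods, forward-backward algorithm, variable metric, nonconvex optimization, Kurdyka–Łojasiewicz inequality, stopping criterion

## 1 Introduction

Barrier methods replace a constrained problem by a sequence of unconstrained ones, each solved approximately from the output of the previous one. In PIPA [1], the inner solver is a variable metric forward-backward method, which accommodates nonsmooth terms such as the $\ell_1$ norm or the total variation. For convex problems, [1, Theorem 4] proves that the iterates converge under strict complementarity and an injectivity or strict convexity condition on the constraints. The tolerances need only satisfy $\epsilon_j/\mu_j\to0$, so they may be arbitrarily small.

The conclusion of [1] suggests removing convexity with the help of the Kurdyka–Łojasiewicz (KL) property. This property gives convergence of descent methods on a fixed semialgebraic function [2, 3]. In a barrier method, however, the function changes at each outer iteration. Known nonconvex results concern the cluster points of interior proximal gradient iterates [4], or the limits of exact paths of critical points [5]. They do not decide whether the computed sequence converges.

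We show that the answer is governed by the tolerances. Consider semialgebraic problems with unique, strictly complementary multipliers, under the assumptions and with the exit test of Section 2. Convergence is guaranteed exactly when

$$\lim_{j\to\infty}\frac{\ln\epsilon_j}{\ln\mu_j}=1. \tag{1}$$

Thus the guarantee is lost by solving the subproblems *too accurately*. It is enough that $\epsilon_j\le\mu_j^{1+\alpha}$ infinitely often, for some $\alpha>0$. The rule $\epsilon_j=\bar\epsilon\mu_j/a^j$ with $a>1$, used in [1, Eq. (54)], violates (1) whenever the ratios $\mu_j/\mu_{j+1}$ are bounded. The rule $\epsilon_j=\bar\epsilon\mu_j/(j+1)$ satisfies both (1) and the requirement of [1].

Section 2 describes the setting and earlier work. Section 3 states the results and proves that (1) is sufficient. Section 4 constructs the counterexamples, and Section 5 concludes.

## 2 Proximal interior point method

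### 2.1 Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=\langle x,Ax\rangle$, and $\partial$ for the limiting subdifferential. The letter $C$ and the constants in $O(\cdot)$ never depend on iteration indices. We use the following facts.

- **(S1)** If $\phi$ is continuous and semialgebraic on $\mathbb R^N$ and $0\in\partial\phi(a)$, then $|\phi-\phi(a)|\le C\operatorname{dist}(0,\partial\phi)^{1+\beta}$ near $a$, for some $\beta>0$ [6, Theorem 3.1].
- **(S2)** Every point in the closure of a semialgebraic set is the value at $t=0$ of an analytic arc that lies in the set for small $t>0$ [7].
- **(S3)** A semialgebraic function of $r>0$ either vanishes near $0$ or is equivalent to $ar^q$ as $r\to0$, with $a\ne0$ and $q\in\mathbb Q$ [7].
- **(S4)** A polynomial has finitely many critical values on a smooth real algebraic set [7].

### 2.2 Optimization problem and assumptions

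We consider

$$\mathcal P_0:\qquad \operatorname*{minimize}_{x\in\mathbb R^n}\ F(x)=f(x)+g(x)\quad\text{subject to}\quad c_i(x)\le0,\quad 1\le i\le p.$$

**Assumption 1** The function $f:\mathbb R^n\to\mathbb R$ is convex and semialgebraic, $g$ is a polynomial, and the $c_i$ are convex polynomials. The set $\mathcal D=\{x\mid c_i(x)<0\text{ for all }i\}$ is nonempty and bounded.

A *solution* is a global minimizer. A *KKT pair* is a pair $(x,\lambda)\in\overline{\mathcal D}\times[0,+\infty[^p$ such that $\lambda_ic_i(x)=0$ for all $i$ and $0\in\partial F(x)+\sum_i\lambda_i\nabla c_i(x)$.

**Definition 1** A KKT point $x$ is *nondegenerate* if it has exactly one multiplier $\lambda$, and $\lambda_i>0$ whenever $c_i(x)=0$.

In particular, every KKT point in $\mathcal D$ is nondegenerate. Let $\mathcal B=-\sum_i\ln(-c_i)$ on $\mathcal D$ and $\mathcal B=+\infty$ elsewhere, and set

$$\varphi_\mu=g+\mu\mathcal B,\qquad \Psi_\mu=f+\varphi_\mu,\qquad \lambda(x,\mu)=\big(-\mu/c_i(x)\big)_{1\le i\le p}.$$

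### 2.3 The algorithm

Fix $\delta,\theta\in\,]0,1[$, $\bar\gamma>0$ and $x_0\in\mathcal D$. *Phase* $j$ starts from $z_0=x_j$, uses $\mu=\mu_j$, and repeats the following for $k=0,1,\dots$

1. Choose a symmetric positive definite matrix $A_k$.
2. Take the largest $\gamma_k\in\{\bar\gamma\theta^l\mid l\in\mathbb N\}$ for which
$$z_{k+1}=\operatorname*{argmin}_z\ f(z)+\langle\nabla\varphi_\mu(z_k),z\rangle+\frac{1}{2\gamma_k}\|z-z_k\|_{A_k}^2$$
and $\Delta_k=z_{k+1}-z_k$ satisfy the line search condition of [8]:
$$\varphi_\mu(z_{k+1})-\varphi_\mu(z_k)-\langle\nabla\varphi_\mu(z_k),\Delta_k\rangle\le\frac{\delta}{\gamma_k}\|\Delta_k\|_{A_k}^2. \tag{2}$$
3. Set $w_k=-A_k\Delta_k/\gamma_k$ and $v_{k+1}=w_k-\nabla\varphi_\mu(z_k)+\nabla\varphi_\mu(z_{k+1})\in\partial\Psi_\mu(z_{k+1})$.
4. If $\|v_{k+1}\|<\epsilon_j$, or if $k\ge1$ and $\|w_k\|<\epsilon_j$, end the phase with $x_{j+1}=z_{k+1}$.

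The test on $w_k$ is our only addition to the algorithm of [1]. When $f=0$ we have $w_k=v_k$ for $k\ge1$, so the two algorithms coincide. A *run* is the sequence generated from one starting point and one choice of metrics. It is *minimizing* if $F(x_j)$ tends to the optimal value.

**Assumption 2** There are constants $1<\underline\rho\le\bar\rho$ and $0<\underline\nu\le\bar\nu$ such that $\underline\rho\le\mu_j/\mu_{j+1}\le\bar\rho$ for all $j$, and all metrics of all phases have their eigenvalues in $[\underline\nu,\bar\nu]$. Moreover, $\epsilon_j>0$ and $\epsilon_j/\mu_j\to0$.

### 2.4 Related works

The closest work is that of De Marchi and Themelis [4]. They extend interior proximal gradient iterations to fully nonconvex data and prove asymptotic KKT properties. Their class of problems is larger than ours, while our conclusion concerns the whole sequence. Convergence of exact central or critical paths for analytic or definable data is studied in [5, 9]. Tao [10] uses a lifted KL framework to obtain whole-sequence convergence of a different continuation scheme, based on variable smoothing.

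Known smooth counterexamples include a nonconvergent gradient trajectory [2] and ill-behaved central paths [11, 12]. Their data are not analytic. Our examples are polynomial or piecewise polynomial, and their purpose is to match the sufficient condition (1) exactly.

Several proof devices are borrowed. The final telescoping argument is the usual KL one [2, 3], with summable errors as in [13]. Deriving a gradient inequality along arcs follows [14]. The fact that a short proximal step lies near an almost stationary point is developed in [15].

## 3 Convergence analysis

### 3.1 Main results

**Theorem 1** *Under Assumptions 1 and 2, every run is well defined, $F(x_j)$ has a limit $F^*$, and all cluster points of $(x_j)$ are KKT points. Suppose in addition that (1) holds and that all KKT points with value $F^*$ are nondegenerate. Then the sequence of all inner iterates has finite length, and $(x_{j+1},\lambda(x_{j+1},\mu_j))$ converges to a KKT pair.*

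Condition (1) cannot be weakened, on any feasible set in dimension three.

**Theorem 2** *Let $n=3$, and take any constraints satisfying Assumption 1. Fix parameters satisfying Assumption 2 but not (1). There is a polynomial $g$ such that, with $f=0$:*

*(i) all solutions lie in $\mathcal D$, and are therefore nondegenerate;*

*(ii) for every starting point and every choice of metrics within the given bounds, $(x_j)$ does not converge to a solution;*

*(iii) all runs from some nonempty open set of starting points are minimizing.*

These two theorems immediately give the following characterization.

**Theorem 3** *Fix parameters satisfying Assumption 2. Condition (1) holds if and only if every minimizing run converges on every problem that satisfies Assumption 1 and has only nondegenerate solutions.*

If either half of Definition 1 is dropped, (1) no longer helps.

**Theorem 4** *(i) Fix all parameters in Assumption 2 except the tolerances. There is a problem on a ball of $\mathbb R^3$, with $f=0$, polynomial $g$ and a unique multiplier at each solution, for which conclusions (ii) and (iii) of Theorem 2 hold for all tolerances $\epsilon_j=o(\mu_j)$.*

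*(ii) Fix $\delta,\theta,\bar\gamma,\underline\nu,\bar\nu,\underline\rho,\bar\rho$. There is a problem on a ball of $\mathbb R^4$, with convex piecewise quadratic $f$, polynomial $g$ and a positive multiplier at each solution, that has the following property. For every sufficiently small $\mu_0$, there is a starting point from which every run satisfying Assumption 2 and $\epsilon_j\le\mu_j$ is minimizing and does not converge. This holds with or without the test on $w_k$.*

The problem in (ii) has a strictly convex constraint and satisfies strict complementarity in the sense of [1].

The proof of Theorem 1 uses a normalized merit function. Lemma 3 gives a KL inequality for it that is uniform in $\mu$, except where subgradients are polynomially smaller than $\mu$. Condition (1) ends each phase when that region is reached. Lemma 4 shows that the increase caused by a barrier update is removed along a very short path.

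### 3.2 Well-definedness of the inner loop

Let $L\ge1$ bound $\|\nabla^2g\|$ on $\overline{\mathcal D}$, and let $a_0=(1-\delta)\underline\nu/\bar\nu\in\,]0,1[$.

**Lemma 1** *Every accepted step satisfies, for all $x\in\mathcal D$,*

$$\Psi_\mu(z_k)-\Psi_\mu(z_{k+1})\ge\frac{1-\delta}{\gamma_k}\|\Delta_k\|^2_{A_k}\ge a_0\|w_k\|\|\Delta_k\|, \tag{3}$$

$$\Psi_\mu(z_{k+1})\le\Psi_\mu(x)+\|w_k\|\|x-z_k\|+L\|x-z_k\|^2. \tag{4}$$

*Moreover, $\|\Delta_k\|\le C\|w_k\|$, and there is a companion point $\hat z\in\mathcal D$ with*

$$\|\hat z-z_{k+1}\|+\operatorname{dist}(0,\partial\Psi_\mu(\hat z))\le C\|w_k\|,\qquad|\Psi_\mu(\hat z)-\Psi_\mu(z_{k+1})|\le C\|w_k\|^2. \tag{5}$$

*Every line search and every phase terminates.*

*Proof* We have $w_k-\nabla\varphi_\mu(z_k)\in\partial f(z_{k+1})$, and $\varphi_\mu+\frac L2\|\cdot\|^2$ is convex. Adding the two subgradient inequalities and using (2) gives

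$$\Psi_\mu(x)\ge\Psi_\mu(z_{k+1})+\frac{1-\delta}{\gamma_k}\|\Delta_k\|_{A_k}^2+\langle w_k,x-z_k\rangle-\frac L2\|x-z_k\|^2.$$

This yields (3) and (4). Also, $\|\Delta_k\|\le\bar\gamma\|w_k\|/\underline\nu$.

Let $\hat z$ minimize $\Psi_\mu+3L\|\cdot-z_{k+1}\|^2$, and let $r=\|\hat z-z_{k+1}\|$. By (4),

$$3Lr^2\le\Psi_\mu(z_{k+1})-\Psi_\mu(\hat z)\le\|w_k\|(r+\|\Delta_k\|)+2Lr^2+2L\|\Delta_k\|^2.$$

Hence $r\le C\|w_k\|$. Since $6L(z_{k+1}-\hat z)\in\partial\Psi_\mu(\hat z)$, (5) follows.

For fixed $\mu$, the iterates stay in a compact sublevel set contained in $\mathcal D$. By monotonicity of $\partial f$, a trial step has length at most $\gamma\operatorname{dist}(0,\partial\Psi_\mu(z_k))/\underline\nu$. As $\varphi_\mu$ is $C^2$ near that set, (2) holds for all $\gamma$ below a positive threshold. The stepsizes of the phase are thus bounded away from zero. In an infinite phase, (3) would give $\Delta_k\to0$ and then $v_{k+1}\to0$, contradicting the exit test. $\square$

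Whichever test ends phase $j$, there is therefore a point $\hat x_{j+1}\in\mathcal D$ with

$$\|\hat x_{j+1}-x_{j+1}\|+\operatorname{dist}(0,\partial\Psi_{\mu_j}(\hat x_{j+1}))=O(\epsilon_j),\qquad\Psi_{\mu_j}(\hat x_{j+1})-\Psi_{\mu_j}(x_{j+1})=O(\epsilon_j^2). \tag{6}$$

### 3.3 Convergence of the outer loop

#### 3.3.1 Preliminary results

Call $(x,\mu,v)$ a *triple* if $x\in\mathcal D$, $\mu>0$ and $v\in\partial\Psi_\mu(x)$. Its multiplier is $\lambda=\lambda(x,\mu)$. Fix $x^\circ\in\mathcal D$. Pairing $v$ with $x^\circ-x$ and using convexity of the $c_i$ gives

$$\sum_i\lambda_i\,|c_i(x^\circ)|\le p\mu+C(1+\|v\|).$$

Along triples with $\mu\to0$ and $v\to0$, the multipliers are therefore bounded, $\mu\mathcal B(x)\to0$, and $(x,\lambda)$ clusters only at KKT pairs. The same computation bounds the multipliers of KKT points.

**Lemma 2** *The sequence $F(x_j)$ has a limit $F^*$. The step lengths tend to zero, and so does the distance from the inner iterates to the compact set $K$ of KKT points with value $F^*$.*

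*Proof* The quantity $F+\mu_j(\mathcal B-\min\mathcal B)$ is nonincreasing along the whole run and bounded below. Let $F^*$ be its limit. By (3), $\Delta_k\to0$ and the sum of $\|w_k\|\|\Delta_k\|$ over all steps is finite. By (6) and the preceding observation, $F(x_j)\to F^*$ and $\operatorname{dist}(x_j,K)\to0$.

By (5), the iterates also approach $K$ along any subsequence of steps with $w_k\to0$. Given a neighborhood of $K$, the late steps starting outside it thus have $\|w_k\|$ bounded below, so their total length is finite. Every late phase ends in this neighborhood. The distance from the inner iterates to the neighborhood therefore tends to zero. $\square$

From now on, all points of $K$ are nondegenerate. Their multiplier is bounded and has a closed graph, so it is continuous on $K$. By strict complementarity, the active set is locally constant on $K$. The cluster set of the inner iterates is connected, so it lies in the compact part $K_I$ of $K$ with one fixed active set $I$. Define

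$$\mathcal L(x,\lambda)=F(x)-F^*+\sum_{i\in I}\lambda_ic_i(x),\qquad Q(x,\lambda)=\sum_{i\in I}\ln\lambda_i-\sum_{i\notin I}\ln(-c_i(x)).$$

With $\lambda=\lambda(x,\mu)$, the normalized merit function is

$$E_\mu(x):=\frac{\Psi_\mu(x)-F^*}{\mu}+|I|(\ln\mu-1)=\frac{\mathcal L(x,\lambda)}{\mu}+Q(x,\lambda). \tag{7}$$

Consider triples with $x$ in a small compact semialgebraic neighborhood $\mathcal N$ of $K_I$, and with $\mu$ and $\|v\|$ small. By compactness, $(x,\lambda)$ is as close as we wish to the KKT pairs over $K_I$. Thus $\lambda_i$ for $i\in I$, and $-c_i(x)$ for $i\notin I$, lie between positive constants. It follows that $\mathcal L$ has a subgradient of size $O(\|v\|+\mu)$ at $(x,\lambda)$. Since $\mathcal L$ vanishes and is critical at those KKT pairs, (S1) and a finite covering give $\beta\in\,]0,1[$ such that

$$|\mathcal L(x,\lambda)|\le C(\|v\|+\mu)^{1+\beta}. \tag{8}$$

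We may decrease $\beta$ below. Put $\hat\lambda=\lambda(\hat x_j,\mu_{j-1})$ and $e_j=E_{\mu_{j-1}}(x_j)$. By (6)–(8),

$$e_j=Q(\hat x_j,\hat\lambda)+O(\mu_j^\beta)=O(1),\qquad F(x_j)-F^*=O(\mu_j),\qquad E_{\mu_j}(x_j)=O(1). \tag{9}$$

The last estimate uses $\mu_{j-1}/\mu_j\le\bar\rho$.

#### 3.3.2 Key elements for the proof of Theorem 1

**Lemma 3 (Uniform KL inequality)** *For each $E^*\in\mathbb R$ there are $\vartheta\in\,]0,1[$ and $\alpha>0$ such that every triple with $x\in\mathcal N$, and with $\mu$ and $|E_\mu(x)-E^*|$ small enough, satisfies*

$$|E_\mu(x)-E^*|^\vartheta\le C\big(\|v\|/\mu+\mu^\alpha\big).$$

*Proof* We may assume $\|v\|\le\mu$, so that $E_\mu=Q+O(\mu^\beta)$. The function $d=|\exp Q-\exp E^*|$ is semialgebraic and comparable to $|Q-E^*|$. Fix an integer $N>1/\beta$, and let $\Sigma$ be the semialgebraic set of these triples with $\mu\le d^N$.

We claim that $\|v\|/(\mu d)\to+\infty$ as $d\to0$ in $\Sigma$. Otherwise, apply (S2), with $\lambda$ and $F(x)$ as additional coordinates. We obtain an analytic arc in $\Sigma$ along which $d\to0$ and $\|v\|/\mu=O(d)$ as $t\to0$.

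Since $f$ is convex and $f(x(t))$ is differentiable, its derivative equals $\langle\xi,\dot x\rangle$ for every $\xi\in\partial f(x(t))$. Using $\lambda_ic_i=-\mu$, we obtain

$$\langle v,\dot x\rangle=\dot{\mathcal L}+\mu\dot Q.$$

Along the arc, $\mathcal L$ and $Q-E^*$ are analytic and vanish at $0$, and the latter is not identically zero. Hence $|\dot Q|\ge d/(Ct)$, whereas (8) gives

$$|\dot{\mathcal L}|/\mu=O\big(|\mathcal L|/(\mu t)\big)=O(d^{N\beta}/t)=o(d/t).$$

The identity then gives $d/t=O(d)$, which is impossible. This proves the claim.

Apply (S3) to the infimum of $\|v\|/\mu$ over the points of $\Sigma$ with given $d$, truncated at $1$. By the claim, $d^\vartheta\le C\|v\|/\mu$ on $\Sigma$ for small $d$ and some $\vartheta\in\,]0,1[$. Outside $\Sigma$ we have $d<\mu^{1/N}$. The result follows with $\alpha=\vartheta/N$. $\square$

**Lemma 4 (Effect of a barrier update)** *There are $\beta,C_1>0$ such that every late phase $j$ has an index $k_j$ with*

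$$\sum_{k<k_j}\|\Delta_k\|=O(\mu_j^{1/2}),\qquad E_{\mu_j}(z_{k_j})\le e_j+C_1\mu_j^\beta.$$

*Proof* **Stability of the multipliers.** Consider pairs of triples for which $\mu,\mu',\|v\|,\|v'\|,\|x-x'\|$ and $|F(x)-F^*|$ are all at most $r$. The supremum of $\|\lambda-\lambda'\|$ over these pairs is semialgebraic in $r$. It tends to zero with $r$, because points of $K$ have unique multipliers. By (S3), it is bounded by a constant times a positive power of $r$.

**A comparison point.** Write $\mu=\mu_j$ and $\hat x=\hat x_j$. Let $x'$ minimize $\Psi_\mu+\frac12\mu^{-1/2}\|\cdot-\hat x\|^2$. Set $r=\|x'-\hat x\|$ and $\lambda'=\lambda(x',\mu)$. Then $v'=\mu^{-1/2}(\hat x-x')\in\partial\Psi_\mu(x')$.

For $\lambda\ge0$, the function $F+\langle\lambda,c\rangle+\frac L2\|\cdot\|^2$ is convex on $\mathcal D$. Therefore

$$F(\hat x)+\langle\lambda',c(\hat x)\rangle\ge F(x')+\langle\lambda',c(x')\rangle+(\mu^{-1/2}-L/2)r^2, \tag{10}$$

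$$F(x')+\langle\hat\lambda,c(x')\rangle\ge F(\hat x)+\langle\hat\lambda,c(\hat x)\rangle-C\mu r-Lr^2/2.$$

Adding these inequalities gives $(\mu^{-1/2}-L)r^2\le p(\mu+\mu_{j-1})+C\mu r=O(\mu)$. Hence $r=O(\mu^{3/4})$ and $v'=O(\mu^{1/4})$.

After decreasing $\beta$ below $1/5$ as needed, stability gives $\lambda'-\hat\lambda=O(\mu^\beta)$. The indices outside $I$ contribute $O(\mu r)$ to (10), and $c_i(\hat x)=O(\mu)$ for $i\in I$. Thus

$$\mathcal L(x',\lambda')\le\mathcal L(\hat x,\lambda')+O(\mu r)=O(\mu^{1+\beta}).$$

Also $Q(x',\lambda')=Q(\hat x,\hat\lambda)+O(\mu^\beta)$. By (7) and (9),

$$E_\mu(x')\le e_j+C\mu^\beta. \tag{11}$$

**Descent to this level.** Let $R_k=\mu^{7/10}+\sum_{l<k}\|\Delta_l\|$, so that $\|z_k-x'\|\le R_k$ for large $j$. Let $X_k=\mu(E_\mu(z_k)-e_j-C'\mu^\beta)$, with $C'$ a large constant. Then $X_0=O(\mu)$ by (9).

Whenever $R_k\le\mu^{3/5}$, (3), (4) and (11) give

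$$X_{k+1}\le\|w_k\|R_k,\qquad X_k-X_{k+1}\ge a_0\|w_k\|(R_{k+1}-R_k).$$

If $X_{k+1}>0$, it follows that

$$X_k\ge X_{k+1}\big(1+a_0(R_{k+1}/R_k-1)\big)\ge X_{k+1}(R_{k+1}/R_k)^{a_0}.$$

Suppose there is a first index $k_j$ with $R_{k_j}>\mu^{3/5}$. Multiplying these inequalities gives $X_{k_j}\le C\mu^{1+a_0/10}$. Each step has length $O(\mu^{1/2})$ by (3) and (9), so $R_{k_j}=O(\mu^{1/2})$. The result follows after decreasing $\beta$.

If there is no such index, let $k_j$ be the last index of the phase. Then $\|\hat x_{j+1}-x'\|=O(\mu^{3/5})$. By (6) and convexity of $\Psi_\mu+\frac L2\|\cdot\|^2$, we get $\Psi_\mu(x_{j+1})\le\Psi_\mu(x')+O(\mu^{6/5})$. We conclude with (11). $\square$

#### 3.3.3 Proof of Theorem 1

Lemmas 1 and 2 give the first assertion. For the second, let $T_j=\sum_{i\ge j}\mu_i^\beta=O(\mu_j^\beta)$. By Lemma 4, the bounded sequence $e_j+C_1T_j$ is eventually nonincreasing. Let $E^*$ be its limit.

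Discard finitely many phases and, in each remaining phase, the steps before $k_j$. The discarded length is finite. On the retained iterates of phase $j$, define

$$W_k=E_{\mu_j}(z_k)-E^*+(C_1+1)T_{j+1}.$$

This quantity is nonincreasing within and across phases, and tends to zero. In phase $j$ it satisfies $W_k\ge T_{j+1}\ge\mu_{j+1}^\beta$.

Take $\vartheta$ and $\alpha$ from Lemma 3, with $\alpha\le\beta\vartheta$. By (1), $\epsilon_j\ge\mu_j^{1+\alpha}$ for large $j$. By (3),

$$\|\Delta_k\|\,\|w_k\|\le C\mu_j(W_k-W_{k+1}).$$

The retained steps fall into three classes.

*(a) Steps with $\|w_k\|\ge\mu_j$.* They satisfy $\|\Delta_k\|\le C(W_k-W_{k+1})$.

*(b) Steps with $\mu_j^{1+\alpha}\le\|w_k\|<\mu_j$ and $W_{k+1}\ge W_k/2$.* The value of $E_{\mu_j}$ at the companion point differs from its value at $z_{k+1}$ by $O(\mu_j)$. Lemma 3 at that point gives $W_{k+1}^\vartheta\le C\|w_k\|/\mu_j$. Hence, by concavity,

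$$\|\Delta_k\|\le C(W_k-W_{k+1})W_k^{-\vartheta}\le C\big(W_k^{1-\vartheta}-W_{k+1}^{1-\vartheta}\big).$$

*(c) All other steps.* They have length $O(\mu_j)$. By the exit test, each is the first or last step of its phase, or else it halves $W$. The lower bound on $W$ allows only $O(\ln(1/\mu_j))$ of them in phase $j$.

The bounds in (a) and (b) telescope, and $\sum_j\mu_j|\ln\mu_j|<\infty$. The total length is therefore finite, and $(x_j)$ converges to a point of $K$. The multipliers $\lambda(\hat x_{j+1},\mu_j)$ converge to its unique multiplier. So do the $\lambda(x_{j+1},\mu_j)$, because $\|\hat x_{j+1}-x_{j+1}\|=o(\mu_j)$ and $|c_i(\hat x_{j+1})|\ge\mu_j/C$. $\square$

## 4 Counterexamples

### 4.1 Construction

All the examples use one polynomial. Let $s$ be a polynomial on $\mathbb R^3$, let $b\ge0$, and let $\mathcal O$ be a bounded open set on which $b+s>0$. Put $y=(x_1+\mathrm ix_2-a)/r$, with $a\in\mathbb C$ and $r>0$. Here $x_1,x_2,x_3$ denote coordinates. Assume that

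$$S=\{x\in\overline{\mathcal O}\mid s=0,\ |y|=1\}\ne\varnothing,\qquad\partial s/\partial x_3\ne0\ \text{ on }S. \tag{12}$$

Choose an even integer $m\ge6$ and small constants $\chi,\tau>0$. With $\eta=2^{-m-2}$, define

$$t=\chi(|y|^2-1),\qquad\sigma=\tau s,\qquad Z=t-s,\qquad\zeta=\sigma+\mathrm iZ,$$

$$H=|\zeta|^{m-6}\Big(\big(\operatorname{Im}\bar y\zeta^3\big)^2+\eta|\zeta|^6\Big),\qquad G=\frac{s^m}{m}+H. \tag{13}$$

Then $G$ is a nonnegative polynomial whose zero set in $\overline{\mathcal O}$ is $S$. We study

$$\Phi_\mu=G-\mu\ln(b+s)=U(s)+H,\qquad U(s)=s^m/m-\mu\ln(b+s).$$

The minimizer $h=h(\mu)>0$ of $U$ solves $h^{m-1}(b+h)=\mu$. The derivative $U'(s)$ has the sign of $s-h$, and

$$|U'(s)|\ge|s^{m-1}-h^{m-1}|\ge\tfrac12h^{m-2}|s-h|. \tag{14}$$

On $[h/2,2h]$, we have $U''\le C_mh^{m-2}$, where $C_m$ denotes constants depending only on $m$.

Writing $\omega=\arg\zeta$, $\phi=\arg y$ and $\psi=3\omega-\phi$, we have

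$$H=|\zeta|^m(\eta+|y|^2\sin^2\psi).$$

This formula explains the mechanism. Two helical valleys $\sin\psi=0$ lead to wells half a turn apart, near $Z=0$. A barrier update makes $s$ decrease faster than $t$ can follow, which lifts the iterate out of its well. It then falls into the valley of the opposite well. The force along the valley has order $h^m$. For $b>0$ this is $\mu^{1+1/(m-1)}$, which is arbitrarily close to the threshold (1).

### 4.2 Preliminary results

Regard $H$ as a function of $(\sigma,Z,y)$ with $|y|\le2$, and denote partial derivatives by subscripts. Then

$$H_\phi=-|\zeta|^m|y|^2\sin2\psi,\qquad H_Z=|\zeta|^{m-2}\big(mZ(\eta+|y|^2\sin^2\psi)+3\sigma|y|^2\sin2\psi\big). \tag{15}$$

Set $c_0=m\eta/4$ and $R=24/(m\eta)>2$.

**Lemma 5** *There is $C_0$, depending only on $m$, such that:*

*(i) $|H_\sigma|+|H_Z|\le C_0|\zeta|^{m-1}$ and $\|\nabla_yH\|\le C_0|\zeta|^m$.*

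*(ii) $|H_Z|\ge c_0|\zeta|^{m-1}$ whenever $|Z|\ge R|\sigma|$.*

*(iii) Let $\omega^\circ=\pi/3$ if $y^\circ=\pm1$, and $\omega^\circ=\pi/6$ if $y^\circ=\pm\mathrm i$. Then $H_Z\ge c_0|\zeta|^{m-1}$ for $\omega\in[\omega^\circ,\pi/2]$ and $y$ in a neighborhood of $y^\circ$.*

*Proof* Homogeneity gives (i), and (15) gives (ii). For (iii), the term $(\operatorname{Im}\overline{y^\circ}\zeta^3)^2$ equals $Z^2(Z^2-3\sigma^2)^2$ in the first case and $\sigma^2(3Z^2-\sigma^2)^2$ in the second. It is nondecreasing in $Z$ on the stated sector, and so is $|\zeta|^{m-6}$. Hence $H_Z\ge m\eta Z|\zeta|^{m-2}\ge2c_0|\zeta|^{m-1}$ at $y=y^\circ$. Homogeneity and compactness complete the proof. $\square$

By (12), $(s,Z,\phi)$ are local coordinates near $S$, with uniformly invertible Jacobian. Near $S$ we therefore have

$$|U'(s)+\tau H_\sigma|+|H_Z|\le C(\|\nabla\Phi_\mu\|+|\zeta|^m),\qquad|H_\phi|\le C\|\nabla\Phi_\mu\|. \tag{16}$$

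**Lemma 6** *Let $\tau$ be small in terms of $m$. Consider a sequence of pairs $(x,\mu)$ with $x\in\mathcal O$, $\operatorname{dist}(x,S)\to0$ and $\mu\to0$.*

*(i) If $\nabla\Phi_\mu(x)=o(h^{m-1})$, then eventually $|s-h|\le\tau h$ and $|Z|\le R\tau s$.*

*(ii) If $\nabla\Phi_\mu(x)=o(h^m)$, then also $\omega\to0$ and $\sin2\phi\to0$.*

*Proof* Suppose that $|Z|>R|\sigma|$ along a subsequence. Since $\zeta\to0$, Lemma 5(ii) and (16) give $\zeta=o(h)$, and then $U'(s)=o(h^{m-1})$. By (14), $s/h\to1$, which contradicts $|\zeta|\ge\tau|s|$.

Hence eventually $|Z|\le R|\sigma|$ and $|\zeta|\le2R\tau|s|$. Now (14) and (16) give

$$|s^{m-1}-h^{m-1}|\le\big(C_0\tau(2R\tau)^{m-1}+o(1)\big)|s|^{m-1}+o(h^{m-1}).$$

This proves (i) for small $\tau$.

In case (ii), $|\zeta|$ has order $h$, while $H_\phi=o(h^m)$ and $H_Z=o(h^{m-1})$. By (15), $\sin2\psi\to0$ and $Z=o(h)$, which gives the result. $\square$

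### 4.3 The obstruction to convergence

Fix $\kappa\ge1$. A *descent run* joins each $x_j$ to $x_{j+1}$ by finitely many steps in $\mathcal O$ such that

$$\Delta=-\gamma A^{-1}\nabla\Phi_{\mu_j}(z),\qquad\Phi_{\mu_j}(z)-\Phi_{\mu_j}(z+\Delta)\ge\frac{\|\Delta\|^2}{C\gamma}. \tag{17}$$

Here the stepsizes $\gamma>0$ are bounded above, and the symmetric matrices $A$ have their eigenvalues in $[\underline\nu,\kappa\underline\nu]$. Write $h_j=h(\mu_j)$.

**Proposition 1** *Given the data in (12), $m$, $\kappa$ and $\underline\rho>1$, choose $\chi$ and $\tau$ small enough. Consider a descent run whose ratios $\mu_j/\mu_{j+1}$ are bounded and at least $\underline\rho$, and which satisfies*

$$\nabla\Phi_{\mu_j}(x_{j+1})=o(h_j^{m-1}),\qquad\liminf_j\|\nabla\Phi_{\mu_j}(x_{j+1})\|/h_j^m=0. \tag{18}$$

*Then $(x_j)$ does not converge to a point of $S$.*

*Proof* Suppose that $x_j\to\bar x\in S$, and let $y^\circ=y(\bar x)$. From now on, $j\to\infty$ along a subsequence realizing the lower limit in (18), and $h=h_j$. Lemma 6(ii) at $x_{j+1}$ shows that $y^\circ\in\{\pm1,\pm\mathrm i\}$. Let $\omega^\circ$ be as in Lemma 5.

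We have $h_{j-1}\ge\underline\rho^{1/m}h$ and $h_{j-1}=O(h)$. By Lemma 6(i), the initial values $s^0,Z^0$ in phase $j$ satisfy

$$(1-\tau)\underline\rho^{1/m}h\le s^0=O(h),\qquad|Z^0|\le R\tau s^0.$$

The nonnegative excess $\mathcal E=U(s)-U(h)+H$ is thus $O(h^m)$ throughout the phase. Hence $\zeta$, $s$ and $t$ are $O(h)$, and all iterates approach $S$. By (17), all steps have length $O(h^{m/2})=o(h)$.

**Step 1: when the motion is governed by $s$.** Write

$$\nabla\Phi_\mu=P\nabla s+q,\qquad P=U'(s)+\tau H_\sigma-H_Z,\qquad q=H_Z\nabla t+O(|\zeta|^m).$$

Suppose that $\zeta\neq0$ and $|P|\ge\frac12c_0|\zeta|^{m-1}$. Since $\nabla t$ is proportional to $\chi$, a small $\chi$ ensures that, for large $j$,

$$\|q\|\le\frac{|P|\|\nabla s\|}{2\kappa},\qquad\|\nabla t\|\le\frac{\|\nabla s\|}{10\kappa}.$$

Then (17) gives

$$-\operatorname{sign}(P)\langle\nabla s,\Delta\rangle\ge\frac{\gamma|P|\|\nabla s\|^2}{2\kappa\underline\nu}\ge\frac{\|\nabla s\|\|\Delta\|}{3\kappa}.$$

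Let $\Delta s$ and $\Delta t$ be the increments over the step. Taylor's formula shows that, for large $j$,

$$|P|\ge\tfrac12c_0|\zeta|^{m-1}>0\quad\Longrightarrow\quad P\,\Delta s<0,\quad|\Delta t|\le\tfrac12|\Delta s|,\quad\|\Delta\|\le C|\Delta s|. \tag{19}$$

**Step 2: the iterate leaves its well.** We claim that, until $Z\ge\sigma\tan\omega^\circ$ first holds, every step satisfies $\Delta s<0$ and $\Delta Z\ge|\Delta s|/2$.

Suppose this is true for the preceding steps and that $Z<\sigma\tan\omega^\circ$. Then

$$-R\tau s^0\le Z\le2\tau s^0,\qquad(1-4R\tau)s^0\le s\le s^0,\qquad|\zeta|\le2R\tau s^0.$$

For $\tau$ small in terms of $m$ and $\underline\rho$, these bounds give $s\ge s^0/2$ and $s\ge\underline\rho^{1/(2m)}h>(1+\tau)h$. By (14), again for small $\tau$,

$$U'(s)\ge\big(1-\underline\rho^{-(m-1)/(2m)}\big)(s^0/2)^{m-1}\ge(C_0+c_0)|\zeta|^{m-1}.$$

Thus $P\ge c_0|\zeta|^{m-1}$, and (19) continues the induction.

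By Lemma 6(i), the phase cannot end at such a point. It therefore reaches $\omega\ge\omega^\circ$, with $s\ge h$. By (19), the distance travelled so far is $O(h)$.

**Step 3: it falls into a valley.** Fix a neighborhood of $\bar x$ in which Lemma 5(iii) applies. Follow the iterates for as long as they stay in this neighborhood and satisfy $\omega\ge\omega^\circ$.

If $0<s\le h$ at such an iterate, then $U'(s)\le0$. For $\tau C_0\le c_0/2$, this gives $P\le-\frac12c_0|\zeta|^{m-1}$, so $s$ increases by (19). Since the steps are $o(h)$, we have $s\ge(1-o(1))h$ throughout this part of the phase.

Lemma 5(iii) and (16) now give $\|\nabla\Phi_\mu\|\ge h^{m-1}/C$. By (17), each step decreases $\mathcal E$ by at least $\|\nabla\Phi_\mu\|\|\Delta\|/C$. This part therefore has length $O(h)$ and stays within $o(1)$ of $\bar x$. By Lemma 6(ii), the phase cannot end while $\omega\ge\omega^\circ$. Some step must thus cross to $\omega<\omega^\circ$.

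Consider the iterate from which this step starts. There $\omega\to\omega^\circ$ and $y\to y^\circ$, so

$$\sin\psi\to0,\qquad|\zeta|\le(2+o(1))\tau s,\qquad H\le\big(\tfrac14+o(1)\big)(\tau s)^m.$$

Moreover, $P<\frac12c_0|\zeta|^{m-1}$ there. Otherwise (19) would make $Z$ increase and $\sigma$ decrease, so that $\omega$ would increase. Hence $U'(s)\le(C_0+c_0)(3\tau s)^{m-1}$.

Together with (14) and the lower bound on $s$, this gives $|s-h|\le(C_m\tau^{m-1}+o(1))h$. The bound on $U''$ then gives $U(s)-U(h)\le(C_m\tau^{2m-2}+o(1))h^m$. For small $\tau$ and large $j$, we conclude that

$$\mathcal E\le\tfrac12(\tau h)^m. \tag{20}$$

If $y^\circ=\pm1$, then $3\omega^\circ=\pi$, so at this iterate

$$\cos\psi\to-y^\circ. \tag{21}$$

**Step 4: it cannot leave the valley.** Inequality (20) persists for the rest of the phase. Integrating (14) gives $U(s)-U(h)\ge\frac14h^{m-2}(s-h)^2$. Hence $|s-h|\le\sqrt2\,\tau^{m/2}h$, and $|\zeta|^m\ge\frac34(\tau h)^m$ for small $\tau$.

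By (20), $|y|^2\sin^2\psi\le2/3$. Since $|y|\to1$, we get $|\cos\psi|\ge1/2$ at all the remaining iterates. Each step changes $\cos\psi$ by $o(1)$, so its sign is constant.

At the end of the phase, Lemma 6(ii) gives $\cos\psi\to\operatorname{Re}y^\circ$. If $y^\circ=\pm\mathrm i$, this contradicts $|\cos\psi|\ge1/2$. If $y^\circ=\pm1$, it contradicts (21). $\square$

### 4.4 Proof of Theorem 2

Let $\Pi=\prod_i(-c_i)$, so that $\mathcal B=-\ln\Pi$ on $\mathcal D$. Choose a horizontal circle contained in $\mathcal D$, and choose $y$ so that $|y|=1$ on it. Take $b>0$ smaller than the minimum of $\Pi$ on the circle. Set $s=\Pi-b$ and $\mathcal O=\mathcal D$.

On each vertical line through the circle, $\mathcal B$ is convex, takes a value below $-\ln b$, and tends to $+\infty$ at both ends of its domain. It therefore equals $-\ln b$ at exactly two points, with nonzero derivative. Thus (12) holds and $S\subset\mathcal D$.

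Assumption 2 gives $\liminf\ln\epsilon_j/\ln\mu_j\ge1$. Since (1) fails, there is $\alpha>0$ with $\epsilon_j\le\mu_j^{1+\alpha}$ infinitely often. Choose an even $m\ge6$ with $1/(m-1)<\alpha$. Take $G$ from Proposition 1 with $\kappa=\bar\nu/\underline\nu$, and let $g=MG$ for a constant $M>0$. The solution set is $S$, which proves (i).

We have $\Psi_\mu=M\Phi_{\mu/M}$. By (3), each run is a descent run with parameters $\mu_j/M$, and its terminal gradients have norm below $\epsilon_j/M$. Since $b>0$, $h_j$ has order $\mu_j^{1/(m-1)}$. Hence (18) holds, and Proposition 1 proves (ii).

KKT points at which $G$ is small lie near $S$, and hence in $\mathcal D$. By (S4), there is $G_0>0$ such that no KKT point has $0<G<G_0$. Choose a nonempty open set, with closure in $\mathcal D$, on which $G<G_0/2$. Then choose $M$ so large that $g+\mu_0(\mathcal B-\min\mathcal B)<MG_0$ on this set. For runs starting there, the proof of Lemma 2 gives $F^*<MG_0$. As $F^*$ is the value of a KKT point, $F^*=0$. This proves (iii). $\square$

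### 4.5 Proof of Theorem 4

In both parts, the only constraint is $c(x)=\|x\|^2-4\le0$. We take $y=x_1+\mathrm ix_2$, $b=0$ and $m=6$. Then $h^6=\mu$, so terminal gradients of size $o(\mu_j)$ satisfy (18).

**(i)** Take $s=-c$, $\mathcal O=\mathcal D$ and $g=MG$. On $S$ we have $x_3^2=3$, so (12) holds. There $\nabla g=0$ and $\nabla c\ne0$, so the only multiplier is $0$. The last two paragraphs of Section 4.4 now apply, with (S4) used both on $\mathbb R^3$ and on the sphere.

**(ii)** Take $s=x_3$ and $\mathcal O=\{x\in\mathbb R^3\mid\|x\|<2,\ x_3>0\}$. Choose $G$ by Proposition 1 with $\kappa=2(\bar\nu+6\bar\gamma)/\underline\nu$. Regard $G$ and $\Phi_\mu$ as functions on $\mathbb R^4$ that do not depend on $x_4$, and set

$$q=c+x_3^2,\qquad f=2\max(q,0),\qquad g=G-q.$$

Then $f$ is convex and $F=|q|+G$. The solutions are given by $|y|=1$, $x_3=0$ and $x_4^2=3$. At each of them $c=0$ and $\partial F=[-1,1]\nabla c$, so the multipliers form the interval $[0,1]$.

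On $\mathcal M=\{q=0,\ x_3>0,\ x_4>0\}$ we have $\Psi_\mu=\Phi_{2\mu}$. Let

$$\mathcal M_\mu=\{x\in\mathcal M\mid\Psi_\mu(x)\le\tfrac12\mu\ln(1/\mu)\}.$$

On this set, $x_3\ge\mu^{1/4}$ and $G=O(\mu\ln(1/\mu))$. As $\mu\to0$, the set therefore approaches the solutions. Both $\lambda=\mu/x_3^2$ and $\nabla\Phi_{2\mu}$ tend to zero uniformly on it.

**Steps preserve $\mathcal M_\mu$ for small $\mu$.** At $z\in\mathcal M_\mu$ we have $\nabla\varphi_\mu=\nabla\Phi_{2\mu}-(1-\lambda)\nabla q$. The next iterate $z^+=z+\Delta$ thus satisfies

$$\nabla\Phi_{2\mu}(z)-(1-\lambda)\nabla q(z)+\xi\nabla q(z^+)+A\Delta/\gamma=0, \tag{22}$$

where $\xi\in[0,2]$, and $q(z^+)=0$ if $0<\xi<2$.

Since $(1-\lambda)\nabla q(z)\in\partial f(z)$, monotonicity gives $\underline\nu\|\Delta\|/\gamma\le\|\nabla\Phi_{2\mu}(z)\|=o(1)$. As $\nabla q\ne0$ at the solutions, (22) forces $\xi=1+o(1)$. Hence $q(z^+)=0$. By (3), $\|\Delta\|=O((\mu\ln(1/\mu))^{1/2})=o(\mu^{1/4})$, so the last two coordinates stay positive. Thus $z^+\in\mathcal M_\mu$.

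**The projected steps satisfy (17).** Because $q$ is quadratic, $\mathbf n=\nabla q(z+\Delta/2)$ is orthogonal to $\Delta$. Let $T:\mathbb R^3\to\mathbf n^\perp$ be the linear map that preserves the first three coordinates. Near the solutions, $\|u\|^2\le\|Tu\|^2\le2\|u\|^2$. Writing $\Delta=T\Delta'$ and multiplying (22) by $T^\top$ gives

$$\Delta'=-\gamma\tilde A^{-1}\nabla\Phi_{2\mu}(z),\qquad\tilde A=T^\top\Big(A+\frac\gamma2(\xi+1-\lambda)\nabla^2q\Big)T,$$

with the gradient now taken in $\mathbb R^3$. The eigenvalues of $\tilde A$ lie in $[\underline\nu,\kappa\underline\nu]$, and (3) supplies the decrease required in (17).

**Terminal gradients are $O(\epsilon_j)$.** The vector $v_{k+1}$ equals $\nabla\Phi_{2\mu}(z_{k+1})$ plus a multiple of $\nabla q(z_{k+1})$. If $\|v_{k+1}\|<\epsilon_j$, its fourth coordinate shows that this multiple is $O(\epsilon_j)$. If instead $\|w_k\|<\epsilon_j$, then $\Delta_k$ and $\nabla\Phi_{2\mu}(z_k)$ are $O(\epsilon_j)$, and $\nabla^2\Phi_{2\mu}$ is uniformly bounded along the step. In both cases, $\nabla\Phi_{2\mu_j}(x_{j+1})=O(\epsilon_j)$.

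**Conclusion.** Suppose that $x_j\in\mathcal M_{\mu_j}$. Since $\epsilon_j\le\mu_j=o(\mu_j^{5/6})$, Lemma 6(i) applies at $x_{j+1}$, uniformly once $\mu_0$ is small. At that point $s$ has order $\mu_j^{1/6}$ and $G=O(\mu_j)$. Hence

$$\Psi_{\mu_{j+1}}(x_{j+1})=\mu_{j+1}\big(\tfrac13\ln(1/\mu_{j+1})+O(1)\big),$$

and so $x_{j+1}\in\mathcal M_{\mu_{j+1}}$.

Choose the starting point in $\mathcal M$ with $s=\mu_0^{1/6}$ and $Z=0$. The same estimate places it in $\mathcal M_{\mu_0}$. By induction, $x_j\in\mathcal M_{\mu_j}$ for all $j$, so the run is minimizing. Its projection is a descent run with parameters $2\mu_j$ that satisfies (18). By Proposition 1, it does not converge. $\square$

## 5 Conclusion

Under Assumptions 1 and 2, and with the exit test of Section 2.3, convergence of the proximal interior point iterates extends to nondegenerate nonconvex problems exactly for the tolerances $\epsilon_j=\mu_j^{1+o(1)}$. For any other tolerance sequence, a polynomial in three variables prevents convergence to a solution from every starting point. Without uniqueness or strict complementarity of the multiplier, convergence can fail even for tolerances satisfying (1).

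Two questions are left open. Theorem 1 uses metric bounds that are independent of $j$, so it does not cover the Hessian-based metrics used in the experiments of [1]. We have also not determined whether the extra exit test can be removed from Theorem 1 when $f\ne0$.
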